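# SWOP Revisited: A Short Proof of Dynamic Regret under Environment Evolution

Claude

*Autonomous unpublished manuscript*

## Abstract

Sliding-window optimism lets a prior-guided agent track a changing environment, and Chen, Zhou, and Li (2026) make this precise with a dynamic-regret theorem for their KL-regularized planner, SWOP. However, their proof passes through seventeen auxiliary results, including an optimism induction, a stopped-filtration construction, and a stagewise martingale analysis. We give a short, self-contained proof that summarizes each episode by one number, the sum of the Bellman residuals along its trajectory. A telescoping identity bounds regret through this sum, and a single scalar tail inequality handles all the randomness. The proof covers the same algorithm under the same assumptions, gives explicit constants, and removes one of the three terms of the original bound. The same identity further yields a square-root rate when the regularization strength is fixed.

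## 1 Introduction

Agents that reuse learned skills must adapt when their environment evolves. Chen, Zhou, and Li (2026) model this situation by a sequence of $K$ episodic MDPs and propose SWOP (Sliding-Window Optimistic Prior-Guided Planning). For horizon $H$, $S$ states, $A$ actions, window $W$, and variation budget $V_K$, their main theorem (Theorem C.1) states that, with probability at least $1-\delta$,

$$
\mathrm{DynReg}(K)\le C_1H^2KS\sqrt{\frac{AL}{W}}+C_2WHV_K+C_3H^2\sqrt{KH\log(C_{\log}/\delta)},
\tag{1}
$$

where $L=\log(C_{\log}SAHK/\delta)$ and the constants are absolute. Tuning $W$ gives the rate $\widetilde O(K^{2/3}(V_K+1)^{1/3})$ of their informal Theorem 4.1.

Their proof, the only one we know of, compares the planner's value function with the optimal value and with the value of the executed policy. Both comparisons run stage by stage, and each needs its own boundedness and error estimates. Reward noise, transition noise, and trajectory noise are then controlled separately.

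We work with whole trajectories instead. The planner's Gibbs policy is exactly optimal for the true MDP once the planner's Bellman residuals are added to the rewards. Regret can therefore arise only from the sum of these residuals. Clipping makes that sum bounded, so the tail inequality that controls the one-step estimates also applies to it directly.

Our contributions are threefold:

- We prove (1) from four short lemmas. The only imported results are Hoeffding's lemma and the inequalities of Markov, Jensen, and Cauchy–Schwarz.
- We obtain explicit constants, show that the third term of (1) is unnecessary, and give the tuned bound in every variation regime.
- We show in Appendix B, which the main proof does not use, that SWOP attains $\widetilde O(\sqrt{K(V_K+1)})$ when the regularization strength is fixed.

## 2 Related Work

### 2.1 Sliding windows and nonstationary decision making

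Variation budgets and forgetting are standard in nonstationary bandits and MDPs (Besbes et al., 2014; Cheung et al., 2020; Wang et al., 2026). Garivier and Moulines (2008) analyze sliding-window UCB through a Hoeffding inequality with a random number of summands. Our Lemma 5.2 is a cruder form of that inequality, with a plain union bound in place of peeling. Counting window visits within disjoint blocks appears in their work, in Gajane et al. (2018), and in Chen et al. (2026). We keep this step, which is already short.

### 2.2 Regret decompositions through Bellman residuals

Expressing planning error through on-policy residuals is a standard device (Osband et al., 2019). Neu and Pike-Burke (2020) and Foster and Rakhlin (2023) give streamlined analyses of optimism for stationary, unregularized MDPs. The closest precedent for our argument is the value-difference decomposition of Cai et al. (2020), which replaces optimism of values by two-sided bounds on residuals. Zhong et al. (2021) extend that approach to sliding windows. We use the same idea for the regularized objective and apply concentration to entire episodes. Our reduction to two-valued test functions is the device behind the $\ell_1$ bound of Weissman et al. (2003). Appendix A compares the proofs step by step.

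### 2.3 KL-regularized reinforcement learning

Geist et al. (2019) develop the general theory of regularized MDPs. The telescoping of Gibbs log-ratios underlies path consistency (Nachum et al., 2017), the soft suboptimality identity (Mei et al., 2020), and the trajectory-level decomposition of Xie et al. (2024) for deterministic transitions. Our Lemma 5.1 is a version of this calculation. Zhao et al. (2025) discovered that optimism and KL regularization together bound regret by squared bonuses, and Hong et al. (2026) extend this to misspecified models. Appendix B applies their principle under drift.

## 3 Model, Objective, and Algorithm

The setting and algorithm are those of Chen et al. (2026).

### 3.1 Nonstationary MDP Sequence

The state space $\Xi$ has $S$ elements, and each state $\xi$ has a fixed set $\Omega(\xi)$ of at most $A$ actions. We write $z=(\xi,\omega)$ for a state–action pair. At stage $h\in[H]$ of episode $k\in[K]$, the mean reward is $r_h^{(k)}(z)\in[0,1]$ and the transition law is $P_h^{(k)}(\cdot\mid z)$. The one-step backup of $f:\Xi\to\mathbb R$ is

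$$
T_h^kf(z):=r_h^{(k)}(z)+P_h^{(k)}(\cdot\mid z)^\top f .
$$

The variation budget is $V_K:=\sum_{k<K}\Delta_k$, where

$$
\Delta_k:=\max_{h,z}\big|r_h^{(k+1)}(z)-r_h^{(k)}(z)\big|+H\max_{h,z}\big\|P_h^{(k+1)}(\cdot\mid z)-P_h^{(k)}(\cdot\mid z)\big\|_1 .
$$

### 3.2 Sampling Model

Let $\mathcal F_k$ be the history at the start of episode $k$. It includes that episode's model and initial state $\xi_1^k$, both of which may depend on the past. In particular, $V_K$ may be random.

At stage $h$, the learner draws $\omega_h^k$, conditionally on the history so far, from its policy $\hat\pi_h^k(\cdot\mid\xi_h^k)$. Put $z_h^k=(\xi_h^k,\omega_h^k)$, and let $\mathcal F_{k,h}$ be the history just after this draw. Given $\mathcal F_{k,h}$, the observed reward $r_h^k\in[0,1]$ has mean $r_h^{(k)}(z_h^k)$, and the next state $\xi_{h+1}^k$ has law $P_h^{(k)}(\cdot\mid z_h^k)$. The two may be dependent. The realized trajectory is $\tau^k=(z_1^k,\dots,z_H^k)$.

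### 3.3 KL-Regularized Dynamic Regret

Fix $\alpha>0$ and a reference policy $\pi_{\rm ref}$ with full support. For a Markov policy $\pi$, let $\mathbb E_k^\pi$ average over a trajectory $\tau=(z_1,\dots,z_H)$ generated by $\pi$ in model $k$ from $\xi_1^k$. Define

$$
J_k(\pi):=\mathbb E_k^\pi\sum_{h=1}^H\Big(r_h^{(k)}(z_h)-\alpha\log\frac{\pi_h(\omega_h\mid\xi_h)}{\pi_{\rm ref}(\omega_h\mid\xi_h)}\Big),
$$

$$
\mathrm{DynReg}(K):=\sum_{k=1}^K\Big(\max_\pi J_k(\pi)-J_k(\hat\pi^k)\Big).
$$

### 3.4 Sliding-Window Optimistic Planning

Episode $k$ uses the window $\mathcal W_k=\{\max(1,k-W),\dots,k-1\}$, whose total drift we denote by $D_k:=\sum_{j\in\mathcal W_k}\Delta_j$. Let $N_h^k(z)$ count the episodes $j\in\mathcal W_k$ with $z_h^j=z$. The empirical backup and the bonus are

$$
\widehat T_h^kf(z):=\frac1{N_h^k(z)}\sum_{j\in\mathcal W_k:\,z_h^j=z}\big(r_h^j+f(\xi_{h+1}^j)\big),
\qquad
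b_h^k(z):=c_bH\sqrt{\frac{SL}{(N_h^k(z)+1)\wedge W}} ,
$$

where $L=\log(C_{\log}SAHK/\delta)$. If $N_h^k(z)=0$, then $\widehat T_h^kf(z)$ is the mean of $f$ under a fixed default distribution.

Starting from $\widetilde V_{H+1}^k=0$, SWOP computes

$$
\widetilde Q_h^k=\min\big\{H-h+1,\ \widehat T_h^k\widetilde V_{h+1}^k+b_h^k\big\},
\qquad
\widetilde V_h^k(\xi)=\alpha\log\sum_{\omega}\pi_{\rm ref}(\omega\mid\xi)\,e^{\widetilde Q_h^k(\xi,\omega)/\alpha},
\tag{2}
$$

and plays

$$
\hat\pi_h^k(\omega\mid\xi)=\pi_{\rm ref}(\omega\mid\xi)\,e^{(\widetilde Q_h^k(\xi,\omega)-\widetilde V_h^k(\xi))/\alpha}.
\tag{3}
$$

The value $\widetilde V_h^k(\xi)$ lies between the smallest and largest entries of $\widetilde Q_h^k(\xi,\cdot)$, and backups preserve nonnegativity. Hence

$$
\widetilde Q_h^k,\quad \widetilde V_h^k,\quad T_h^k\widetilde V_{h+1}^k\quad\text{all take values in }[0,H-h+1].
\tag{4}
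$$

## 4 Main Guarantees

### 4.1 Bound for a Fixed Window

**Theorem 4.1 (Fixed-Window Dynamic Regret).** *Let $\alpha>0$, $\delta\in(0,1)$, $W\in[K]$, $c_b\ge2$, and $C_{\log}\ge e^2$. With probability at least $1-\delta$, SWOP satisfies*

$$
\mathrm{DynReg}(K)\le 7c_b\,H^2KS\sqrt{\frac{AL}{W}}+2WHV_K .
\tag{5}
$$

Every choice of the absolute constants $c_b$ and $C_{\log}$ allowed by Chen et al. (2026) meets these conditions. Thus (1) holds with $C_1=7c_b$, $C_2=2$, and any $C_3\ge0$. Their assumption that initial states are drawn independently from a fixed law is not needed.

### 4.2 Bound for the Oracle-Tuned Window

**Corollary 4.2 (Oracle-Tuned Dynamic Regret).** *Suppose also that $V_K$ is nonrandom. Put $W_\star=\big(HKS\sqrt A/(V_K+1)\big)^{2/3}$ and $W=\min\{K,\lceil W_\star\rceil\}$. With probability at least $1-\delta$,*

$$
\mathrm{DynReg}(K)\le10c_b\sqrt L\,\max\Big\{H^{5/3}S^{2/3}A^{1/3}K^{2/3}(V_K+1)^{1/3},\ H^2S\sqrt{AK}\Big\}.
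$$

*The first entry attains the maximum whenever $W_\star\le K$.*

This gives the tuned bounds in Corollary C.2 and Theorem 4.1 of Chen et al. (2026), with their window.

### 4.3 Proof Roadmap

Define the Bellman residual and its sum along a sequence $\tau=(z_1,\dots,z_H)$ by

$$
e_h^k:=\widetilde Q_h^k-T_h^k\widetilde V_{h+1}^k,
\qquad
Z_k(\tau):=\sum_{h=1}^He_h^k(z_h).
$$

The function $Z_k$ is $\mathcal F_k$-measurable, and $|Z_k|\le H^2$ by (4). The proof has four steps.

1. **Identity.** Lemma 5.1 bounds the regret of episode $k$ by the mean of $Z_k$ minus its minimum.
2. **Tail inequality.** Lemma 5.2 controls predictably selected sums.
3. **Residual control.** Lemma 6.1 uses it to bound the residuals and to replace the mean of $Z_k$ by its realized value.
4. **Counting.** Lemma 6.2 sums the bonuses and the drifts.

## 5 Supporting Facts

### 5.1 A Trajectory Identity

**Lemma 5.1 (Regret through Residual Sums).** *For every episode $k$ and policy $\pi$, with $\rho(\tau):=\prod_h\pi_h(\omega_h\mid\xi_h)/\hat\pi_h^k(\omega_h\mid\xi_h)$,*

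$$
J_k(\pi)=\widetilde V_1^k(\xi_1^k)-\mathbb E_k^\pi\big[Z_k+\alpha\log\rho\big].
\tag{6}
$$

*Consequently,*

$$
\max_\pi J_k(\pi)-J_k(\hat\pi^k)\le\mathbb E_k^{\hat\pi^k}Z_k-\min_\tau Z_k(\tau).
\tag{7}
$$

*Proof.* Drop the index $k$. By (3), $\alpha\log(\hat\pi_h/\pi_{\rm ref})=\widetilde Q_h-\widetilde V_h$, and by definition $\widetilde Q_h=T_h\widetilde V_{h+1}+e_h$. With all policies evaluated at $z_h$, this gives

$$
r_h(z_h)-\alpha\log\frac{\pi_h}{\pi_{\rm ref}}
=\widetilde V_h(\xi_h)-P_h(\cdot\mid z_h)^\top\widetilde V_{h+1}-e_h(z_h)-\alpha\log\frac{\pi_h}{\hat\pi_h}.
$$

Sum over $h$ and apply $\mathbb E^\pi$. The terms in $\widetilde V$ telescope, which yields (6). The quantity $\mathbb E^\pi\log\rho$ is the KL divergence between the two trajectory laws, so it is nonnegative and vanishes at $\pi=\hat\pi$. Hence $J(\pi)-J(\hat\pi)\le\mathbb E^{\hat\pi}Z-\mathbb E^\pi Z$, and (7) follows. ∎

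**Remark 5.1.** Chen et al. (2026) describe the comparator by the exact soft Bellman recursion. The calculation above applies to that recursion with zero residuals, so its value is $\max_\pi J_k(\pi)$. The two definitions of regret therefore agree.

### 5.2 A Tail Inequality for Selected Sums

We use Hoeffding's lemma (Hoeffding, 1963): if $X$ has mean zero and lies in an interval of length $B$, then $\mathbb Ee^{\lambda X}\le e^{\lambda^2B^2/8}$ for all real $\lambda$.

**Lemma 5.2 (Hoeffding Bound under Predictable Selection).** *Let $\mathcal G_1\subseteq\dots\subseteq\mathcal G_{K+1}$ be $\sigma$-algebras. For $j\in[K]$, let $I_j\in\{0,1\}$ be $\mathcal G_j$-measurable, and let $Y_j$ be $\mathcal G_{j+1}$-measurable with values in a fixed interval of length $B>0$. Put $N=\sum_jI_j$ and $M=\sum_jI_j\big(Y_j-\mathbb E[Y_j\mid\mathcal G_j]\big)$. For every $u>0$,*

$$
\mathbb P\big(|M|>B\sqrt{Nu}\big)\le2Ke^{-2u}.
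$$

*Proof.* Applying Hoeffding's lemma conditionally on $\mathcal G_K,\dots,\mathcal G_1$ in turn gives $\mathbb E\exp(\lambda M-\lambda^2B^2N/8)\le1$. Fix $n\in[K]$ and a sign, and take $\lambda=\pm4\sqrt{u/n}/B$. On the event $\{N=n,\ \pm M>B\sqrt{nu}\}$ the exponent exceeds $2u$, so Markov's inequality bounds the probability of this event by $e^{-2u}$. Sum over the $2K$ choices, noting that $M=0$ when $N=0$. ∎

## 6 Proof of the Fixed-Window Bound

### 6.1 Residual Control

**Lemma 6.1 (Residual Bounds on One Event).** *With probability at least $1-\delta$, both of the following hold:*

$$
-D_k\le e_h^k(z)\le2b_h^k(z)+D_k\qquad\text{for all }k,h,z,
\tag{8}
$$

$$
\sum_k\mathbb E_k^{\hat\pi^k}Z_k\le\sum_kZ_k(\tau^k)+2H^2\sqrt{KSL}.
\tag{9}
$$

*Proof.* Apply Lemma 5.2, with $u=SL$ and $\mathcal G_{K+1}$ the complete history, to the following sequences.

- **(a)** For each $k,h,z$ and each $f\in\{0,H-1\}^\Xi$, take $\mathcal G_j=\mathcal F_{j,h}$, $I_j=\mathbf 1\{j\in\mathcal W_k,\ z_h^j=z\}$, and $Y_j=r_h^j+f(\xi_{h+1}^j)\in[0,H]$.
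- **(b)** Take $\mathcal G_j=\mathcal F_j$, $I_j=1$, and $Y_j=Z_j(\tau^j)\in[-H^2,H^2]$.

There are at most $2KHSA\,2^S$ sequences. Since $e^{2SL}\ge e^{4S}(SAHK/\delta)^2$, the total failure probability is at most $4K^2HSA\,2^Se^{-2SL}\le\delta$. Suppose that none of the bounds fails. In (b), the conditional mean of $Y_j$ is $\mathbb E_j^{\hat\pi^j}Z_j$, which gives (9).

For (8), we first show that

$$
\big|\widehat T_h^kf(z)-T_h^kf(z)\big|\le b_h^k(z)+D_k
\qquad\text{for all }f\in[0,H-1]^\Xi .
\tag{10}
$$

The left side is convex in $f$, so it suffices to treat the vertices used in (a). Let $N=N_h^k(z)$. If $N=0$, both backups lie in $[0,H]$ and $b_h^k(z)\ge H$.

If $N\ge1$, the selected $Y_j$ average to $\widehat T_h^kf(z)$. Each has conditional mean $T_h^jf(z)$, which differs from $T_h^kf(z)$ by at most $\Delta_j+\dots+\Delta_{k-1}\le D_k$. By (a), the left side of (10) is therefore at most $H\sqrt{SL/N}+D_k$. This gives (10), because $N+1\le2N$ and $c_b\ge2$.

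By (4), we may take $f=\widetilde V_{h+1}^k$ in (10). For this $f$, (2) reads

$$
e_h^k=\min\big\{H-h+1-T_h^kf,\ \ \widehat T_h^kf-T_h^kf+b_h^k\big\}.
$$

The first entry is nonnegative by (4), and the second lies in $[-D_k,\,2b_h^k+D_k]$ by (10). Hence (8) holds. ∎

### 6.2 Window Counting

**Lemma 6.2 (Summed Drifts and Bonuses).** *On every outcome,*

$$
\sum_kD_k\le WV_K,
\qquad
\sum_{k,h}b_h^k(z_h^k)\le3c_bH^2KS\sqrt{AL/W}.
$$

*Proof.* Each episode belongs to at most $W$ windows, which gives the first bound.

For the second, give step $(k,h)$ the label $(\lceil k/W\rceil,h,z_h^k)$. There are $m\le2KHSA/W$ possible labels. If $(k,h)$ is the $i$-th step with its label, then $i\le W$, and the $i-1$ earlier ones occur in episodes of $\mathcal W_k$. Thus

$$
b_h^k(z_h^k)\le c_bH\sqrt{SL/i}.
\tag{11}
$$

Let label $\ell$ occur $n_\ell$ times, so that $\sum_\ell n_\ell=KH$. By Cauchy–Schwarz,

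$$
\sum_\ell\sum_{i\le n_\ell}i^{-1/2}\le2\sum_\ell\sqrt{n_\ell}\le2\sqrt{mKH}\le3KH\sqrt{SA/W}.
$$

Multiplying by $c_bH\sqrt{SL}$ gives the second bound. ∎

### 6.3 Proof of Theorem 4.1

On the event of Lemma 6.1, apply (7) and (9), then (8), and then Lemma 6.2:

$$
\begin{aligned}
\mathrm{DynReg}(K)
&\le\sum_k\Big(Z_k(\tau^k)-\min_\tau Z_k(\tau)\Big)+2H^2\sqrt{KSL}\\
&\le2\sum_{k,h}b_h^k(z_h^k)+2H\sum_kD_k+2H^2\sqrt{KSL}\\
&\le6c_bH^2KS\sqrt{AL/W}+2WHV_K+2H^2\sqrt{KSL}.
\end{aligned}
$$

Since $W\le K$ and $c_b\ge2$, the last term is at most $c_bH^2KS\sqrt{AL/W}$. This yields (5). ∎

## 7 From the Fixed Window to the Tuned Rate

*Proof of Corollary 4.2.* Let $G$ be the first entry of the maximum. The definition of $W_\star$ gives

$$
G=H^2KS\sqrt{A/W_\star}=W_\star H(V_K+1).
$$

In particular, $G\ge H^2S\sqrt{AK}$ when $W_\star\le K$. Since $W\ge\min\{K,W_\star\}$, the first term of (5) is at most $7c_b\sqrt L\max\{G,H^2S\sqrt{AK}\}$.

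Each $\Delta_k$ is at most $3H$, so $V_K+1\le3HK$ and $W_\star\ge1/3$. Hence $W\le\lceil W_\star\rceil\le3W_\star$, and the second term of (5) is at most $6G\le3c_b\sqrt L\,G$. Adding the two estimates gives the corollary. ∎

**Remark 7.1 (Sublinearity and Logarithms).** For fixed $H,S,A,\delta$, the tuned bound is $o(K)$ whenever $V_K\log^{3/2}K=o(K)$. Chen et al. (2026) state the condition as $V_K=o(K)$, which for this window must be read up to logarithms.

To see why, take $H=S=1$, two actions, and a uniform prior. Let one reward be $0$, and let the other switch $\lfloor K/\log K\rfloor$ times between $1/2$ and $1$. Then $V_K=o(K)$, but $W=O(\log^{2/3}K)$, so every bonus exceeds $1$ for large $K$. SWOP then plays uniformly and loses at least $\alpha\log\cosh(1/(4\alpha))$ in every episode.

## 8 Conclusion

We proved the dynamic-regret theorem for SWOP from a trajectory identity, one scalar tail inequality, and window counting. Summing residuals over an episode removes the need to analyze the optimal and executed value functions. It also leaves only one martingale increment per episode, which is why the third term of the original bound disappears.

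## Limitations

The individual tools are known, as Section 2 describes, and our contribution is to arrange them so that fewer are needed. Like the original theorem, our result concerns a finite model that changes only between episodes, and tuning the window requires the variation budget. We do not claim that the dependence on $H$, $S$, or $A$ is optimal.

## Appendix A: Comparison with Existing Analyses

**The original proof.** Table 1 groups the seventeen lemmas and propositions on which the proof of Chen et al. (2026) depends. It omits the non-expansiveness and stability results that they state but do not use.

| Task | Chen et al. (2026) | This paper |
|---|---|---|
| Reduce regret to local errors | Soft Bellman optimality, monotonicity, value bounds, optimism induction, certificate recursion (7 results) | One telescoping identity (Lemma 5.1) |
| Bound local errors | Azuma's inequality, stopped filtration, separate reward and transition events, conditional-mean model, range and bonus bounds (8 results) | One tail inequality applied to $r+f(\xi')$ (Lemmas 5.2 and 6.1) |
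| Pass to realized trajectories | Action and transition martingales over $KH$ steps, with a bound on the executed policy's value (1 result) | One more sequence in the same union bound |
| Sum the bonuses | Block counting (1 result) | The same argument (Lemma 6.2) |

*Table 1: The steps of the two proofs.*

**Streamlined analyses of related algorithms.** The analyses in Section 2.2 concern unregularized objectives and do not state this theorem, but they suggest other routes to it. The tabular arguments of Neu and Pike-Burke (2020) and Foster and Rakhlin (2023) establish confidence bounds for the model, prove optimism of the values, and then decompose the on-policy error. Here Lemma 5.1 replaces the last two steps.

The route of Cai et al. (2020) also avoids the optimism induction, but it retains a policy-comparison term and a separate stagewise martingale. Here the comparison term is a KL divergence of known sign, and the martingale is sequence (b) of Lemma 6.1.

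## Appendix B: A Faster Rate under Fixed Regularization

Inequality (7) discards the KL term in (6). Keeping it gives a squared-bonus bound of the kind found by Zhao et al. (2025) in stationary environments.

**Proposition B.1 (Regularization-Dependent Dynamic Regret).** *Under the assumptions of Theorem 4.1, with probability at least $1-\delta$,*

$$
\mathrm{DynReg}(K)\le\frac{4c_b^2H^4S^2AKL\log(eW)}{\alpha W}+2WHV_K+H^2\sqrt{KSL}.
$$

*For fixed $\alpha,H,S,A$ and nonrandom $V_K$, the window $W=\lceil\sqrt{K/(V_K+1)}\rceil$ therefore gives $\mathrm{DynReg}(K)=\widetilde O(\sqrt{K(V_K+1)})$.*

*Proof.* On $[0,\infty)$, the function $\phi(x)=x-\alpha+\alpha e^{-x/\alpha}$ is nondecreasing and $1$-Lipschitz, with $0\le\phi(x)\le\min\{x,x^2/(2\alpha)\}$. Put $Z_k^+=\max\{Z_k,0\}$. In the proof of Lemma 6.1, use $Y_j=\phi(Z_j^+(\tau^j))\in[0,H^2]$ as sequence (b). With probability at least $1-\delta$, we obtain (8) together with

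$$
\sum_k\mathbb E_k^{\hat\pi^k}\phi(Z_k^+)\le\sum_k\phi\big(Z_k^+(\tau^k)\big)+H^2\sqrt{KSL}.
\tag{12}
$$

By (8), $Z_k^+-HD_k\le Z_k\le Z_k^+$. Apply (6), then the inequality $-t\le\alpha e^{-t/\alpha}-\alpha$, and finally the change of measure $\mathbb E_k^\pi[g/\rho]\le\mathbb E_k^{\hat\pi^k}g$ for $g\ge0$. For every $\pi$, this gives

$$
\begin{aligned}
J_k(\pi)-J_k(\hat\pi^k)
&\le\mathbb E_k^{\hat\pi^k}Z_k^+-\mathbb E_k^\pi\big[Z_k^++\alpha\log\rho\big]+HD_k\\
&\le\mathbb E_k^{\hat\pi^k}Z_k^++\alpha\,\mathbb E_k^\pi\big[e^{-Z_k^+/\alpha}/\rho\big]-\alpha+HD_k\\
&\le\mathbb E_k^{\hat\pi^k}\phi(Z_k^+)+HD_k .
\end{aligned}
\tag{13}
$$

On the realized trajectory, (8), the properties of $\phi$, and Cauchy–Schwarz give

$$
\phi\big(Z_k^+(\tau^k)\big)\le\phi\Big(2\sum_hb_h^k(z_h^k)\Big)+HD_k\le\frac{2H}{\alpha}\sum_hb_h^k(z_h^k)^2+HD_k .
\tag{14}
$$

Squaring (11) and summing over the at most $2KHSA/W$ labels yields

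$$
\sum_{k,h}b_h^k(z_h^k)^2\le\frac{2c_b^2H^3S^2AKL\log(eW)}{W}.
$$

Combining this with (12)–(14) and $\sum_kD_k\le WV_K$ gives the stated bound. For the tuned window, use $K/W\le\sqrt{K(V_K+1)}$ and $WV_K\le\sqrt{KV_K}+V_K\le(1+\sqrt{3H})\sqrt{KV_K}$. ∎
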